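# Sparsifying Parity Constraints: From Hidden Short XORs to Tight Worst-Case Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based inference adds parity (XOR) constraints to a graphical model, and solvers cope much better with short XORs than with long ones. Ermon, Gomes, Sabharwal and Selman proposed shortening the constraints by row operations. We determine how far this step can be improved in the worst case. For every $\varepsilon>0$, it is NP-hard to tell whether a system on $n$ variables is equivalent to one with XORs of length at most $n^\varepsilon$, or whether every equivalent set of independent XORs has average length at least $(1/2-\varepsilon)n$. The sparsest equivalent system is therefore NP-hard to approximate within $n^{1-\varepsilon}$, while Gauss-Jordan elimination achieves the ratio $n-m+1$ on $m$ independent constraints. Even for Toeplitz matrices, no polynomial-time algorithm achieves the ratio $(n-m)^{1-\varepsilon}$ unless NP = ZPP.

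## 1 INTRODUCTION

The WISH algorithm [5] estimates the partition function of a graphical model from MAP queries under parity constraints $Ax=b \bmod 2$. Its hash functions produce XORs on about half of the variables, which are difficult for combinatorial solvers. Ermon et al. [6] observed that row operations can shorten the XORs without changing their solutions. Working with Toeplitz matrices, they compared Gauss-Jordan elimination with a greedy refinement that searches small combinations of rows, and kept elimination alone. This raises the question of whether a better sparsifier exists, particularly when a very sparse equivalent system is there to be found.

Exact matrix sparsification is NP-hard [4, 12]. The strongest inapproximability bound that we know of is $2^{\log^{1/2-o(1)}n}$. It was proved over the reals by Gottlieb and Neylon [9], assuming that NP has no quasi-polynomial algorithms. More is known about finding a *single* sparse binary vector. Decoding and minimum distance are NP-hard to approximate within any constant [2, 3], and decoding was recently shown to be NP-hard within $n^{1/200}$ [13].

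In this work, we prove an essentially optimal gap for sparsifying parity constraints by row operations. It is NP-hard to distinguish systems that can be rewritten with XORs of length $n^\varepsilon$ from systems in which almost all rows must keep length close to $n/2$. Under randomized reductions, we also show that the approximation ratio of Gauss-Jordan elimination has the best possible exponent on Toeplitz matrices. All of these results concern worst-case matrices, as does the hardness theorem of [6].

A hard decoding instance is not enough for this purpose. It hides one sparse vector, and the other rows of a basis can outweigh that vector. We need a satisfying assignment to make *all* rows short, and the absence of one to leave *almost all* rows long, without increasing the size by much. We use decoding instances as locks that only a satisfying assignment opens cheaply. We then add shortcuts that break every long row into short ones, and guard each shortcut with several of the same locks. An expansion argument shows that the shortcuts cannot unlock one another.

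## 2 PROBLEM STATEMENT

Matrices are over $\mathbb F_2$ unless stated otherwise, and $|x|$ is the Hamming weight of $x$. Let $A$ be an $m\times n$ matrix of rank $m$. Any system on the same variables that is equivalent to $Ax=b$ has the same row space as $A$, and any basis of that space gives such a system. The right-hand side adds at most $m$ ones to a basis, so we take $b=0$.

**Definition 1.** Let $\operatorname{spar}(A)$ be the least total weight of a basis of the row space of $A$. We call $A$ **$\ell$-sparse** if some basis consists of vectors of weight at most $\ell$. We call it **$(\ell,\varepsilon)$-dense** if the vectors of weight less than $\ell$ in the row space span a space of dimension at most $\varepsilon m$.

In the first case $\operatorname{spar}(A)\le m\ell$. In the second, $\operatorname{spar}(A)\ge(1-\varepsilon)m\ell$. Three simple facts limit any hardness result.

**Proposition 1.**

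1. *Gauss-Jordan elimination gives a basis of vectors of weight at most $n-m+1$, and so approximates $\operatorname{spar}(A)$ within $n-m+1$.*
2. *$\operatorname{spar}(A)\le mn\,2^{m-1}/(2^m-1)$.*
3. *Whether $A$ is $\ell$-sparse can be decided in time $n^{O(\ell)}$.*

*Proof.* A reduced row has a one in exactly one of the $m$ pivot columns, and $\operatorname{spar}(A)\ge m$. For the second claim, take a uniformly random ordered basis. Each member is a uniform nonzero vector of the row space, so each of its coordinates is 1 with probability at most $2^{m-1}/(2^m-1)$. For the third, list the vectors of weight at most $\ell$ in the row space and compute their rank. □

Our main result reaches these limits.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $n^\varepsilon$-sparse matrices from $((1/2-\varepsilon)n,\varepsilon)$-dense matrices. In particular, $\operatorname{spar}(A)$ is NP-hard to approximate within $n^{1-\varepsilon}$.*

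By Proposition 1, neither the exponent 1 nor the constant $1/2$ can be raised unless P = NP. Replacing $n^\varepsilon$ by $n^{o(1)}$ would put NP in time $2^{n^{o(1)}}$.

## 3 BACKGROUND

### 3.1 REDUCTIONS AND PARAMETERS

We reduce from 3SAT. After padding, the formula $\varphi$ has $N$ variables and at most $N$ clauses. Fix a large constant $k$, to be chosen in terms of $\varepsilon$, and let $h$ be the least power of two with $h\ge N^k$. We assume that $N$ is sufficiently large in terms of all fixed parameters. **The exponent in $h^{O(1)}$ is always an absolute constant, independent of $k$.**

Our randomized reductions always map satisfiable formulas to the first of the two stated cases. They map unsatisfiable formulas to the second case with probability at least $1/2$. A polynomial-time distinguisher would then give NP $\subseteq$ coRP, and hence NP = ZPP.

### 3.2 LOSSLESS EXPANDERS

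**Proposition 2** ([11]). *Fix $\alpha>0$. Given $2\le K\le n$, one can construct in time polynomial in $n$ a bipartite multigraph with $n$ left vertices, left degree $D=(\log n)^{O(1+1/\alpha)}$, and at most $D^2K^{1+\alpha}$ right vertices, in which every set $I$ of at most $K$ left vertices has at least $\frac34D|I|$ neighbors.*

Counting edges shows that at least $D|I|/2$ of these neighbors receive exactly one edge from $I$. Take $\alpha=1/k$ and $K=h^j$, reduce the adjacency matrix modulo 2, and stack four copies of it. For $1\le j\le k$ and $h^k\le n\le h^{O(k)}$, this gives a matrix $B_j$ with $n$ columns, at most $h^{j+2}$ rows, and at most $h$ ones per column, such that

$$|B_jz|\ge2|z|\qquad\text{whenever }|z|\le h^j. \tag{1}$$

## 4 LOCKS FROM ALGEBRAIC CODES

A lock is a linear system that has a light solution only if $\varphi$ is satisfiable. We also need its columns to be obtainable from unit vectors through few short sums.

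**Lemma 1.** *There is $W=h^{O(1)}$ such that, for each $d\in\{1,\dots,k\}$, one can compute in polynomial time a matrix $G$, a vector $t\neq0$, and a list $U$ of vectors of the same length as $t$, with the following properties.*

- *(a) The length of $U$ and both dimensions of $G$ are at most $h^dW$.*
- *(b) The list $U$ starts with all the unit vectors. Each later member is a sum of at most $W$ earlier members. Each column of $G$ is a sum of at most $W$ members.*
- *(c) If $\varphi$ is satisfiable, then $Gx=t$ has a solution of weight at most $W$.*
- *(d) If $\varphi$ is unsatisfiable, then $Gx=t$ has no solution of weight less than $h^d$.*

We call $(G,t)$ a **lock of level $d$**, and the members of $U$ its **shortcuts**.

The construction draws on several known ideas. Indicator tables whose power sums must be low-degree polynomials come from [13]. Representing high powers by low-degree residues is the idea behind Parvaresh-Vardy codes [11, 14]. The analysis counts multiple roots of a determinant, as in [10], and recovers a set from its power sums, as in BCH decoding [15].

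### 4.1 CONSTRUCTION

Let $\mathbb K=\mathbb F_2(\theta)$ be a field of degree $N$, which can be constructed deterministically [16]. Put $s=h^d$ and $\Delta=2hkN$. Let $q$ be the least power of two with $q\ge2\Delta$. We use the convention $0^0=1$.

Below, $S$ ranges over subsets of $\{0,\dots,N-1\}$ of size at most three, and $a_S=\prod_{i\in S}a_i$ for an assignment $a$. The indicator that a given clause is violated is a polynomial $\sum_Sc_Sa_S$ over $\mathbb F_2$.

For $e\in\{0,\dots,2h-2\}^d$, put $\nu(e)=\sum_{l=0}^{d-1}e_lh^l$. Every integer in $[0,2s-2]$ is a sum of two integers below $s$, so it equals $\nu(e)$ for some $e$. There are at most $2^d$ such $e$, since each entry is determined modulo $h$ by the preceding ones.

The unknowns are bits $x_{S,y,v}$, for $y\in\mathbb F_q$ and $v\in\mathbb F_q^d$. Let $M_{S,e}\in\mathbb F_q[Y]$ be the polynomial of degree less than $q$ with

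$$M_{S,e}(y)=\sum_vx_{S,y,v}\prod_{l=0}^{d-1}v_l^{e_l}\qquad(y\in\mathbb F_q). \tag{2}$$

We impose six groups of constraints.

- **(C1)** Each $M_{S,e}$ has coefficients in $\mathbb F_2$ and degree at most $\Delta$.
- **(C2)** $M_{S,e}(\theta)$ depends only on $S$ and $j=\nu(e)$. Call this value $\mu_S(j)$.
- **(C3)** $\mu_S(2j)=\mu_S(j)^2$ for $0\le j<s$.
- **(C4)** $\mu_S(j+1)=\sum_{i=0}^{N-1}\theta^i\mu_{S\cup\{i\}}(j)$ for $|S|\le2$ and $0\le j\le s-2$.
- **(C5)** $\sum_Sc_S\mu_S(j)=0$ for each clause and $0\le j\le s-2$.
- **(C6)** $\mu_\emptyset(0)=1$.

To write these over $\mathbb F_2$, expand each coefficient of $M_{S,e}$ in a basis of $\mathbb F_q$ containing 1. Then (C1) sets certain bits to zero, and evaluation at $\theta$ is a linear function of the remaining bits. Define $\mu_S(j)$ through one fixed $e$ with $\nu(e)=j$, and equate the other choices to it. Squaring is $\mathbb F_2$-linear. The constraints thus form a binary system $Gx=t$, and $t\ne0$ by (C6).

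### 4.2 SIZE, SHORTCUTS AND COMPLETENESS

*Proof of (a) and (b).* Since $q\le8hkN$ and $(8kN)^k\le h^2$, there are at most $N^3q^{d+1}\le s\,h^{O(1)}$ unknowns. We compute $Gx$ in $d+2$ linear stages.

The first $d$ stages carry out the sum in (2) one coordinate at a time, replacing the index $v_l$ by $e_l$. The next stage interpolates in $y$. In each of these stages, an input bit affects at most $q\log_2q$ output bits. The last stage evaluates the constraints. There an input bit appears in at most one equation of (C1), and in $O(2^d+N)$ equations over $\mathbb K$, each of $N$ bits.

Hence $G=G_1\cdots G_{d+2}$, where each factor has dimensions at most $s\,h^{O(1)}$ and column weights $h^{O(1)}$. Let $U$ list the columns of

$$I,\quad G_1,\quad G_1G_2,\quad\dots,\quad G_1\cdots G_{d+1}.$$

Each column of a partial product, including $G$ itself, is a sum of $h^{O(1)}$ columns of the preceding one. □

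*Proof of (c).* Let $a$ satisfy $\varphi$, and put $\lambda=\sum_ia_i\theta^i$. For $0\le l<d$, let $f_l\in\mathbb F_2[Y]$ have degree less than $N$ and satisfy $f_l(\theta)=\lambda^{h^l}$. Set $x_{S,y,v}=a_S$ when $v=(f_0(y),\dots,f_{d-1}(y))$, and set all other bits to zero. Then $|x|\le N^3q$.

The polynomial $a_S\prod_lf_l^{e_l}$ has degree at most $\Delta<q$, so it equals $M_{S,e}$. Thus (C1) and (C2) hold, with $\mu_S(j)=a_S\lambda^j$. Substituting this expression verifies (C3)–(C6). □

### 4.3 SOUNDNESS

We need two algebraic facts.

**Lemma 2.** *Let $M$ be a matrix over $\mathbb F_2[Y]$ with entries of degree at most $\Delta<q$. Then $\operatorname{rank}M(\theta)\le\sum_{y\in\mathbb F_q}\operatorname{rank}M(y)$.*

*Proof.* Let $\rho$ be the rank of $M$ over $\mathbb F_2(Y)$, so that $\operatorname{rank}M(\theta)\le\rho$. Put $r_y=\operatorname{rank}M(y)$. Take a nonsingular $\rho\times\rho$ submatrix. Its determinant has degree at most $\rho\Delta$.

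If $r_y<\rho$, invertible column operations over $\mathbb F_q$ make $\rho-r_y$ columns of the submatrix vanish at $y$. Hence $(Y-y)^{\rho-r_y}$ divides the determinant. It follows that $\sum_y(\rho-r_y)\le\rho\Delta$, and so $\rho\le(q-\Delta)\rho\le\sum_yr_y$. □

**Lemma 3.** *Let $\mu(0),\dots,\mu(2s-2)\in\mathbb K$ satisfy $\mu(2j)=\mu(j)^2$ for $j<s$. Suppose that the matrix $(\mu(i+j))_{0\le i,j<s}$ has rank $\rho<s$. Then there is a set $X$ of at most $\rho$ elements of the algebraic closure $\overline{\mathbb K}$ such that*

$$\mu(j)=\sum_{\lambda\in X}\lambda^j\qquad(0\le j<s).$$

*Proof.* The first $\rho+1$ columns are dependent. So there is a monic polynomial $c(Z)=\sum_ic_iZ^i$ of degree $r\le\rho$ with $\sum_ic_i\mu(i+j)=0$ for all $j<s$. If $r=0$, take $X=\emptyset$.

Otherwise, define a linear functional $\Lambda$ on $\overline{\mathbb K}[Z]/(c)$ by $\Lambda(Z^j)=\mu(j)$ for $j<r$. The recurrence extends this equality to all $j<s+r$. In particular, $\Lambda(g^2)=\Lambda(g)^2$ for $g=1,Z,\dots,Z^{r-1}$. In characteristic two, the identity then holds for every $g$. Hence $\Lambda$ vanishes on nilpotent elements and takes values in $\{0,1\}$ on idempotents.

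By the Chinese remainder theorem, there are idempotents $\pi_\lambda$, one for each distinct root $\lambda$ of $c$, such that $Z^j-\sum_\lambda\lambda^j\pi_\lambda$ is nilpotent for every $j$. Take $X=\{\lambda:\Lambda(\pi_\lambda)=1\}$. □

*Proof of (d).* Suppose that $Gx=t$ and $|x|<s$. Write $\bar\imath$ for the vector of base-$h$ digits of $i<s$. For each $S$, consider the polynomial matrix $(M_{S,\bar\imath+\bar\jmath})_{0\le i,j<s}$.

By (2), its value at $y$ is a sum of rank-one matrices, one for each $v$ with $x_{S,y,v}=1$. By (C2), its value at $\theta$ is $(\mu_S(i+j))_{i,j}$. Let $\rho_S$ be the rank of the latter. By (C1) and Lemma 2,

$$\sum_S\rho_S\le|x|<s.$$

By (C3) and Lemma 3, the values $\mu_S(j)$ for $j<s$ are the power sums of a set $X_S$. The union of these sets has at most $s-1$ elements, so the vectors $(1,\lambda,\dots,\lambda^{s-2})$ for $\lambda$ in the union are independent. We may therefore compare coefficients in (C4) and (C5).

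By (C6), there is some $\lambda\in X_\emptyset$. Let $\beta_S\in\mathbb F_2$ indicate whether $\lambda\in X_S$. Then $\beta_\emptyset=1$, and

$$\lambda\beta_S=\sum_i\theta^i\beta_{S\cup\{i\}}\quad(|S|\le2),\qquad\sum_Sc_S\beta_S=0\quad\text{for each clause}.$$

Put $a_i=\beta_{\{i\}}$. The case $S=\emptyset$ gives $\lambda=\sum_i\theta^ia_i$. Since $1,\theta,\dots,\theta^{N-1}$ are independent over $\mathbb F_2$, the first equation now gives $\beta_{S\cup\{i\}}=a_i\beta_S$. By induction, $\beta_S=a_S$ for all $S$. The second equation says that $a$ satisfies every clause. □

## 5 HIDING SPARSITY

### 5.1 LOCKS THAT GUARD THEIR OWN SHORTCUTS

The central step turns one hidden light solution into a hidden light basis.

**Lemma 4.** *There is an absolute integer $C\ge2$ such that the following holds with $L=h^{k+C}$. Given $n$ with $hL\le n\le L^2$, one can compute in polynomial time a nonzero matrix $H$ with $n$ columns and at most $L$ rows, and a set $F$ of at most $L$ coordinates, such that:*

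- *if $\varphi$ is satisfiable, then $\ker H$ has a basis of vectors of weight at most $h^C$;*
- *otherwise, every vector in $\ker H$ of weight less than $h^k$ is supported on $F$.*

*Proof.* For every $j\in\{1,\dots,k\}$ and every row $c$ of $B_j$, create a copy $(j,c)$ of the lock of level $k-j+1$. Give the copies disjoint sets of rows, and extend their columns, shortcuts and targets $t_{j,c}$ by zeros. The total numbers of rows, of columns and of shortcuts are each at most

$$\sum_{j=1}^kh^{j+2}\cdot h^{k-j+1}W=kh^{k+3}W\le L,$$

for a suitable $C$. Let $r$ be the total number of rows.

The columns of $H$ indexed by $F$ are the columns of all the copies. The other columns are numbered $\tau=1,\dots,n-|F|$ and are called *guarded*. List all shortcuts of all copies as $u_1,u_2,\dots$, keeping the order within each copy, and fill out the list with zero vectors. Guarded column $\tau$ is

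$$u_\tau+\sum_{j=1}^k\ \sum_{c:\,B_j[c,\tau]=1}t_{j,c}. \tag{3}$$

Some $u_\tau$ is zero, and its column is nonzero by (1). Thus $H\ne0$.

*Satisfiable case.* The double sum in (3) has at most $kh$ terms. By Lemma 1(c), it equals $Hx_\tau$ for some $x_\tau$ supported on $F$ with $|x_\tau|\le khW$. Let $p_\tau$ be $x_\tau$ plus the unit vector of guarded coordinate $\tau$. Then $Hp_\tau=u_\tau$.

The vectors $p_\tau$, followed by the unit vectors of $F$, form an ordered basis of $\mathbb F_2^n$. Their images under $H$ are the shortcuts, some zero vectors, and the columns of the copies. The initial shortcuts of the copies supply all $r$ unit vectors, so $H$ has rank $r$.

By Lemma 1(b), each of the other $n-r$ images is a sum of at most $W$ earlier images. Each such relation gives a kernel vector. These vectors have distinct last terms in the ordered basis, so they form a basis of $\ker H$. Each has weight at most $(W+1)(1+khW)\le h^C$, for $C$ large enough.

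*Unsatisfiable case.* Take a kernel vector with part $x$ on $F$ and guarded part $z\ne0$. We show that its weight is at least $h^k$. We may assume $|z|<h^k$, and choose $j$ with $h^{j-1}\le|z|\le h^j$.

By (1), at least $2|z|$ copies $(j,c)$ have $(B_jz)_c=1$. Each selected vector $u_\tau$ is supported on the rows of at most one copy. Hence at least $|z|$ of these copies are touched by no selected shortcut.

On the rows of such a copy, the kernel equation says that the corresponding part of $x$ solves its lock. These parts are disjoint, so Lemma 1(d) gives

$$|x|\ge|z|\,h^{k-j+1}\ge h^k.\qquad\square$$

### 5.2 FROM LONG XORS TO LENGTH $n/2$

We finish with the distance amplification of Alon et al. [1].

*Proof of Theorem 1.* Apply Lemma 4 with $n_0$ columns, where $n_0\in\{hL,h^2L\}$ is a perfect square. Put $m=\dim\ker H$. Then $m\ge(1-1/h)n_0$ and $|F|\le\varepsilon m$.

Take an explicit constant-degree expander on $n_0$ vertices [7], add self-loops, and raise it to a power $O(\log h)$. This gives a regular multigraph of degree $D=h^{O(1)}$ whose nontrivial normalized eigenvalues have absolute value at most $\eta=h^{-(C+3)/2}$. By the expander mixing lemma, if $|x|\ge h^k$, the fraction of vertices with no neighbor in the support of $x$ is at most $\eta^2n_0/|x|\le1/h$.

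Take also a binary linear code of dimension $D$, length $D'=h^{O(1)}$ and relative distance at least $(1-1/h)/2$. A Reed-Solomon code over a binary extension field of size between $Dh$ and $2Dh$, concatenated with the Hadamard code, will do.

Define $\Phi x$ by encoding, at each vertex, the $D$ bits of $x$ on its neighbors. This linear map is injective and has output length $n=n_0D'$. It satisfies $|\Phi x|\le DD'|x|$, and

$$|x|\ge h^k\quad\Longrightarrow\quad|\Phi x|\ge\tfrac12(1-1/h)^2n\ge(\tfrac12-\varepsilon)n.$$

Let the rows of $A$ be any basis of $\Phi(\ker H)$.

If $\varphi$ is satisfiable, $A$ is $h^{O(1)}$-sparse. Since $n\ge h^k$, it is $n^\varepsilon$-sparse for $k$ large enough. If $\varphi$ is unsatisfiable, every vector of weight below $(1/2-\varepsilon)n$ in the row space is the image of a vector supported on $F$. Such images span at most $|F|\le\varepsilon m$ dimensions.

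The approximation bound follows by applying this gap with $\varepsilon/2$. □

### 5.3 A LINEAR NUMBER OF CONSTRAINTS

WISH uses every number of constraints up to $n$. A linear lower bound survives at every fixed rate $m/n$. It reaches the Gilbert-Varshamov distance, which is the typical length of the shortest XOR implied by a uniformly random system. Let $\mathrm H_2$ denote binary entropy.

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$ and $\varepsilon,\delta\in(0,1/2)$ with $\mathrm H_2(\delta)<1-\gamma$. For $m=\lfloor\gamma n\rfloor$, distinguishing $n^\varepsilon$-sparse matrices from $(\delta n,\varepsilon)$-dense matrices is NP-hard under randomized reductions. With $n^{1-\varepsilon}$ in place of $\delta n$, it is NP-hard under deterministic reductions.*

*Proof.* Take $H$, $n_0$ and $m$ as above, and put $n=\lceil m/\gamma\rceil$. Then $m=\lfloor\gamma n\rfloor$ and $n-n_0=(1-\gamma-o(1))n$. Padding $\ker H$ with zero coordinates proves the deterministic claim, since $h^C\le n^\varepsilon$ and $h^k\ge n^{1-\varepsilon}$ for large $k$.

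For the randomized claim, use the row space $\{(x,\Psi x):x\in\ker H\}$. Here $\Psi$ has $n-n_0$ rows and independent entries equal to 1 with probability $p=h^{1-k}$. If some column has weight above $2pn=h^{O(1)}$, replace $\Psi$ by zero. By the Chernoff bound, this happens with probability $o(1)$. The satisfiable case is thus always $n^\varepsilon$-sparse, for large $k$.

Before this replacement, for $|x|\ge h^k$, the bits of $\Psi x$ are independent with bias $(1-2p)^{|x|}\le e^{-2h}$. So $\Psi x$ takes each value with probability at most $2\cdot2^{-(n-n_0)}$. There are at most $2^{\mathrm H_2(\delta)n}$ words of weight below $\delta n$. By the union bound, with probability $1-o(1)$ none has the form $(x,\Psi x)$ with $|x|\ge h^k$. Lemma 4 gives the unsatisfiable case. □

## 6 TOEPLITZ MATRICES

The hash functions of [6] use Toeplitz matrices, which are described by only $n+m-1$ bits. This structure does not allow a better exponent than that of Gauss-Jordan elimination.

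**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. For Toeplitz matrices $A$ of full row rank with $n\le(n-m)^5$, it is NP-hard under randomized reductions to distinguish the case $\operatorname{spar}(A)\le m(n-m)^\varepsilon$ from the case that $A$ is $((n-m)^{1-\varepsilon},\varepsilon)$-dense.*

To prove this, we embed many shifted copies of a matrix in a Toeplitz matrix, so that light dependencies separate by shift away from the boundary.

### 6.1 A RANDOM EMBEDDING

Put $K=h^k$, $\kappa=hK$ and $P=\kappa^2+\kappa-1$. Let $H$ have $r$ rows and columns $H_0,\dots,H_{n_0-1}$, where $H_0\ne0$ and $n_0\le h^{O(k)}$.

Choose $R_0,\dots,R_{\kappa^2-1}\in\mathbb F_2^r$ uniformly at random, conditioned on $\langle R_0,H_0\rangle=1$. Set $R_j=0$ for all other $j$. Define

$$g(Z)=\sum_{i=0}^{n_0-1}\ \sum_{j=0}^{\kappa^2-1}\langle R_j,H_i\rangle Z^{iP+j},\qquad n=n_0P.$$

Then $g(0)=1$ and $\deg g\le n-\kappa$. Let $T$ be the $\kappa\times n$ Toeplitz matrix whose rows are the coefficient vectors of $g,Zg,\dots,Z^{\kappa-1}g$.

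For $x\in\mathbb F_2^n$ and an *offset* $0\le\sigma<P$, write $x^\sigma=(x_{iP+\sigma})_{0\le i<n_0}$. The blocks of $g$ are separated by $\kappa-1$ zeros, so

$$(Tx)_p=\sum_\sigma\langle R_{\sigma-p},Hx^\sigma\rangle\qquad(0\le p<\kappa). \tag{4}$$

Call $\sigma$ *interior* if $\kappa-1\le\sigma\le\kappa^2-1$.

**Lemma 5.** *With probability $1-o(1)$, every $x\in\ker T$ with $|x|\le K$ satisfies $Hx^\sigma=0$ at every interior offset.*

*Proof.* First ignore the conditioning. Fix $x$ with $|x|\le K$ such that $\Sigma=\{\sigma:Hx^\sigma\ne0\}$ contains an interior offset. One end of the interior interval is at distance at least $K\kappa$ from that offset.

Move toward that end by jumping between elements of $\Sigma$ at distance less than $\kappa$, for as long as possible. Since $|\Sigma|\le K$, we stop at an interior offset $\sigma^*$. The next $\kappa-1$ offsets in that direction are outside $\Sigma$.

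Regard the expressions (4) as linear forms in the $R_j$. The vector $R_{\sigma^*-p}$ occurs in form $p$ with a nonzero coefficient. It occurs in form $p'$ only if $\sigma^*+p'-p\in\Sigma$. This excludes all $p'>p$ if we moved up, and all $p'<p$ if we moved down. The forms are therefore independent, and $\Pr[Tx=0]=2^{-\kappa}$.

There are at most $(n+1)^K$ choices of $x$, and the conditioning at most doubles probabilities. The failure probability is at most $2(n+1)^K2^{-hK}=o(1)$. □

### 6.2 SPARSIFICATION

*Proof of Theorem 3.* Take $H$ from Lemma 4 with $n_0=L^2$, and move a nonzero column to the front. Multiplication by $g^{-1}$ modulo $Z^n$ is given by an invertible lower triangular Toeplitz matrix. Let $A$ consist of its last $m=n-\kappa$ rows. Then

$$\ker A=\{ug:\deg u<\kappa\},$$

which is the row space of $T$. Hence the row space of $A$ is $\ker T$. Also $n\le2L^2\kappa^2\le\kappa^5$ for $k\ge2C$.

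Suppose that $\varphi$ is satisfiable. By (4), placing the light basis of $\ker H$ at each offset gives at least $P(n_0-r)$ independent vectors of $\ker T$, each of weight at most $h^C$. Complete them to a basis with at most $Pr$ Gauss-Jordan rows, each of weight at most $\kappa+1$. Since $r(\kappa+1)\le n_0$,

$$\operatorname{spar}(A)\le mh^C+n\le m(h^C+2)\le m\kappa^\varepsilon$$

for large $k$.

Suppose that $\varphi$ is unsatisfiable and the event of Lemma 5 holds. By Lemma 4, every $x\in\ker T$ with $|x|<K$ vanishes at all coordinates $iP+\sigma$ with $i\notin F$ and $\sigma$ interior. At most $n(L/n_0+2/\kappa)\le\varepsilon m$ coordinates remain. So $A$ is $(K,\varepsilon)$-dense, and $K=\kappa^{k/(k+1)}\ge\kappa^{1-\varepsilon}$ for large $k$. □

### 6.3 MAP QUERIES

Theorem 2 of [6] rules out constant-factor approximation of the logarithm of the MAP value for $w(x)=e^{-|x|}$, using arbitrary matrices. Gauss-Jordan elimination achieves the factor $m$, since it finds a solution of weight at most $m$. The same embedding shows that this exponent is optimal for Toeplitz matrices.

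**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$. Given a Toeplitz system $Ax=b$ with $m$ rows, it is NP-hard under randomized reductions to distinguish the case that some solution has weight at most $m^\varepsilon$ from the case that no solution has weight less than $m^{1-\varepsilon}$.*

*Proof.* Apply the embedding to $H=[\,t\mid G\,]$, for a lock of level $k$. Fix an interior offset $\sigma$. Let $b$ be column $\sigma$ of $T$, and obtain $A$ by deleting the first $P$ columns. Then $A$ is Toeplitz and $m=\kappa$.

By (4), a solution of $Gx=t$ placed at offset $\sigma$ solves $Ax=b$. Conversely, a solution of $Ax=b$ of weight less than $K$, extended by a one in coordinate $\sigma$, is a vector of $\ker T$ of weight at most $K$. On the event of Lemma 5, its part at offset $\sigma$ gives a solution of $Gx=t$ of weight less than $K$. Lemma 1(c) and (d) complete the proof, for large $k$. □

## 7 CONCLUSIONS

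We showed that parity constraints can hide an equivalent system of very short XORs. Unless P = NP, no polynomial-time algorithm can always bring the average length below $(1/2-\varepsilon)n$, even when length $n^\varepsilon$ is attainable. The worst-case ratio of Gauss-Jordan elimination therefore has the optimal exponent, and this remains true on Toeplitz matrices unless NP = ZPP. A substantially stronger guarantee must use something that our model leaves out, such as the distribution of the hash matrix, auxiliary variables, or a change of hash family.
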